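# Single-Unit Kurtosis-Based FastICA Embeds in the Rayleigh Quotient Iteration for Any Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas showed that, with infinite data and two sources of equal kurtosis, single-unit kurtosis-based FastICA coincides up to alternating signs with the Rayleigh Quotient Iteration (RQI). We extend this relationship to any number $m$ of sources with arbitrary nonzero kurtoses, again with infinite data. A continuous one-to-one change of variables carries every FastICA trajectory, up to alternating signs, exactly onto an RQI trajectory of one real symmetric matrix of order $2m+2$. Separating solutions become eigenvectors, and the error angles of the two algorithms are asymptotically equal. We also prove that every such correspondence requires order at least $2m+1$ when $m\ge3$, and that $2m+2$ is the smallest possible order when $m\ge 9$.

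## 1 Introduction

FastICA [1] and the Rayleigh Quotient Iteration [2,3] solve different problems. The first extracts an independent source from a linear mixture, and the second finds an eigenvector of a symmetric matrix. When FastICA uses the kurtosis contrast, both converge cubically. Douglas [4, Theorem 1] found an exact explanation in one case: for two equal-kurtosis sources and infinite data, the algorithms generate the same angles apart from sign.

For more sources, several related connections are known. Shen, Hüper and Kleinsteuber [5,6,7] interpreted FastICA through scalar shifts and developed a local convergence theory parallel to that of the power method, inverse iteration and the RQI. Belkin, Rademacher and Voss [8] treated cumulant-based FastICA as a generalized power iteration. To our knowledge, no exact correspondence between FastICA and RQI trajectories has been given for three or more sources. For $m$ sources with nonzero kurtoses and infinite data, we show that

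– single-unit kurtosis-based FastICA is, up to alternating signs and a continuous change of variables, the restriction to an invariant set of the ordinary RQI for a symmetric matrix of order $2m+2$, with separating solutions corresponding to eigenvectors;

– this order is optimal for $m\ge9$ and within one of optimal for $3\le m\le8$; and

– for $m\ge3$, the change of variables cannot be a smooth embedding.

The relationship in [4] therefore persists for every $m$, although a matrix of order $m$ suffices only for two sources.

## 2 Kurtosis-Based FastICA for $m$-Source Mixtures

Let $\mathbf s$ contain $m\ge2$ independent, zero-mean, unit-variance sources with finite kurtoses $\kappa_i=E\{s_i^4\}-3\ne0$. After whitening, the observations are $\boldsymbol\Gamma\mathbf s$ with $\boldsymbol\Gamma$ orthogonal. FastICA replaces a unit vector $\mathbf w$ by the normalization of $E\{(\mathbf w^T\boldsymbol\Gamma\mathbf s)^3\boldsymbol\Gamma\mathbf s\}-3\mathbf w$. We take all expectations to be exact. The combined vector $\mathbf c_t=\boldsymbol\Gamma^T\mathbf w_t$ then obeys [1]

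$$\mathbf c_{t+1}=F(\mathbf c_t),\qquad F(\mathbf c)_i=\frac{\kappa_ic_i^3}{\big(\sum_j\kappa_j^2c_j^6\big)^{1/2}}.\tag{1}$$

The *separating* vectors are the signed coordinate vectors $\pm\mathbf e_i$.

Put $\mathbf S=\operatorname{diag}(\operatorname{sgn}\kappa_i)$ and $F_0=\mathbf SF$. The map $F_0$ is a homeomorphism of the unit sphere, and $F_0^t(\mathbf c_0)=\mathbf S^t\mathbf c_t$. Up to a common positive factor, $F_0$ cubes each of the variables

$$z_i=|\kappa_i|^{1/2}c_i.\tag{2}$$

Let $z_{(1)}\ge\dots\ge z_{(m)}$ be the ordered values of $|z_i|$, and define $\theta(\mathbf c)\in[0,\pi/4]$ by

$$\tan\theta(\mathbf c)=z_{(2)}/z_{(1)}.\tag{3}$$

This angle compares the strongest interfering source with the dominant one. For two equal-kurtosis sources, $\tan^2\theta$ is the inter-channel interference of [4]. In general, $\tan\theta(\mathbf c_{t+1})=\tan^3\theta(\mathbf c_t)$. If $\theta(\mathbf c)<\pi/4$, then $F_0^t(\mathbf c)$ tends to a separating vector, which we denote by $\mathbf c^*$.

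## 3 FastICA as a Rayleigh Quotient Iteration

Let $\mathbf M$ be real and symmetric, and put $\rho(\mathbf x)=\mathbf x^T\mathbf M\mathbf x$. Call a unit vector $\mathbf x$ *regular* if $\rho(\mathbf x)$ is not an eigenvalue. For regular $\mathbf x$, the RQI step is

$$R(\mathbf x)=\frac{(\mathbf M-\rho(\mathbf x)\mathbf I)^{-1}\mathbf x}{\|(\mathbf M-\rho(\mathbf x)\mathbf I)^{-1}\mathbf x\|}.\tag{4}$$

At an eigenvector the iteration has finished, and we set $R(\mathbf x)=\mathbf x$. Elsewhere $R$ is undefined.

Both algorithms can alternate signs, so a convenient way to compare them is through every second iterate.

**Definition.** A *realization of order $N$* of FastICA consists of a real symmetric $N\times N$ matrix $\mathbf M$ and a continuous map $H$ from the unit sphere of $\mathbb R^m$ to that of $\mathbb R^N$ such that

- (R1) $H(\mathbf c)=\pm H(\mathbf c')$ only if $\mathbf c'=\pm\mathbf c$;
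- (R2) $H(\mathbf c)$ is an eigenvector if $\mathbf c$ is separating, and is regular otherwise;
- (R3) $R^2(H(\mathbf c))$ is defined and equals $\pm H(F^2(\mathbf c))$ for every $\mathbf c$.

For $\mathbf M=\operatorname{diag}(1,-1)$, the vector (4) is proportional to $[x_1^3\ \ {-x_2^3}]^T$. Thus $H(\mathbf c)=\mathbf z/\|\mathbf z\|$ gives a realization of order two when $m=2$. With equal kurtoses, this is the identity found in [4].

For general $m$, let $L=1000$, $\lambda_1=1$, and $\lambda_k=L+k\varepsilon$ for $2\le k\le m$. Define

$$\mathbf M=\operatorname{diag}(-L,\,-1,\,\lambda_1\mathbf I_2,\,\dots,\,\lambda_m\mathbf I_2),\qquad \mathbf J=\operatorname{diag}(-1,-1,\mathbf I_{2m}).\tag{5}$$

Our main result follows. Its proof is in the Appendix.

**Theorem 1.** *For each $m\ge2$ there are constants $\varepsilon_0,C>0$, depending only on $m$, with the following property. For $0<\varepsilon\le\varepsilon_0$ and any nonzero $\kappa_1,\dots,\kappa_m$, the iteration (1) has a realization with the matrix (5), of order $2m+2$, in which $H$ is one-to-one and the following statements hold.*

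*(a) For every unit vector $\mathbf c_0$, the RQI started at $\mathbf x_0=H(\mathbf c_0)$ satisfies*

$$\mathbf x_t=\mathbf J^tH(\mathbf S^t\mathbf c_t),\qquad t=0,1,2,\dots\tag{6}$$

*(b) For every $\mathbf c$, we have $|\rho(H(\mathbf c))-\cos2\theta(\mathbf c)|\le C\varepsilon$.*

*(c) If $\varepsilon\le\log\cot\theta(\mathbf c)<\infty$, the angle $\phi(\mathbf c)$ between $H(\mathbf c)$ and the eigenvector $H(\mathbf c^*)$ satisfies*

$$\left|\log\frac{\tan\phi(\mathbf c)}{\tan\theta(\mathbf c)}\right|\le\frac{C\varepsilon}{\log\cot\theta(\mathbf c)}.\tag{7}$$

Equation (6) is exact for each admissible $\varepsilon$. It holds on the whole sphere, including the unstable fixed points and the boundaries between basins of attraction. Since $H$ is one-to-one, the RQI iterate determines the entire FastICA iterate.

Part (c) extends the equality of angle magnitudes in [4]. Along a trajectory that approaches a separating solution, the right side of (7) is divided by three at each step. The ratio of the two error angles therefore tends to one.

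The matrix (5) has a simple interpretation. The eigenvalues $\pm1$ carry the competition between the two strongest sources, as in the two-source case. For $k\ge2$, the length of the component at $\lambda_k$ encodes the gap between the $k$ strongest sources and the rest. For every $k$, the direction of that component records which sources these are and their signs. The eigenvalue $-L$ balances the large positive eigenvalues and keeps the shift in $(-1,1)$. The main task is to make the shifts agree exactly with the Rayleigh quotients they produce. We do this by a contraction on sequences, in the manner of the Lyapunov–Perron construction of invariant manifolds.

## 4 A Bound on the Order of the Matrix

One may ask whether a smaller matrix or a smoother map could serve in Theorem 1. The next theorem applies to every realization and does not assume (a), (b) or (c).

**Theorem 2.** *Let $m\ge3$, let all kurtoses be nonzero, and let $(\mathbf M,H)$ be a realization of (1) of order $N$. Then*

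$$N\ge2m+1,\qquad\text{and}\qquad N\ge2m+2\quad\text{if }m\ge9.\tag{8}$$

*Moreover, $H$ cannot be everywhere differentiable with a one-to-one derivative.*

The proof, also in the Appendix, starts from the residual monotonicity of the RQI and the role of bisectors of eigenvectors, both due to Parlett and Kahan (see [2]). The global dynamical view of the RQI goes back to Batterson and Smillie [3]. We rederive the elementary facts about $R$ that we need, including its invertibility, and claim no novelty for them.

Each unstable fixed point of $F^2$ must correspond to a bisector, and hence to an interval between two eigenvalues. Trajectories joining the fixed points force these intervals to be nested. There are so many fixed points that each additional source costs two further eigenvalues.

## 5 Conclusions

With infinite data and nonzero kurtoses, single-unit kurtosis-based FastICA for $m$ sources is a subsystem of the symmetric RQI, up to signs and a continuous change of variables. The least order of a realization is $2$ for $m=2$ and $2m+2$ for $m\ge9$. For $3\le m\le8$ it is $2m+1$ or $2m+2$, and we have not determined which. The correspondence is expressed in the unknown source coordinates, so it describes the dynamics of FastICA and does not supply a new separation procedure.

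## References

1. A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Computation*, vol. 9, pp. 1483–1492, 1997.
2. B.N. Parlett, "The Rayleigh quotient iteration and some generalizations for nonnormal matrices," *Math. Comp.*, vol. 28, pp. 679–693, 1974.
3. S. Batterson and J. Smillie, "The dynamics of Rayleigh quotient iteration," *SIAM J. Numer. Anal.*, vol. 26, pp. 624–636, 1989.
4. S.C. Douglas, "Relationships between the FastICA algorithm and the Rayleigh Quotient Iteration," *Proc. ICA 2006*, LNCS 3889, pp. 781–789, 2006.
5. H. Shen and K. Hüper, "Local convergence analysis of FastICA," *Proc. ICA 2006*, LNCS 3889, 2006.
6. H. Shen and K. Hüper, "On the relationships between power iteration, inverse iteration and FastICA," *Proc. ICA 2007*, LNCS 4666, 2007.
7. H. Shen, M. Kleinsteuber, and K. Hüper, "Local convergence analysis of FastICA and related algorithms," *IEEE Trans. Neural Networks*, vol. 19, pp. 1022–1032, 2008.
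8. M. Belkin, L. Rademacher, and J. Voss, "Eigenvectors of orthogonally decomposable functions," *SIAM J. Comput.*, vol. 47, 2018; arXiv:1411.1420.

## Appendix

### Proof of Theorem 1

Throughout, $C$ denotes positive constants depending only on $m$, and $\varepsilon$ is sufficiently small in terms of $m$. Sequences are indexed by $t\in\mathbb Z$ and carry the supremum norm. For a sequence $a$ and a real number $\tau$, put

$$(\Sigma_\tau a)_t=\int_\tau^t a_{\lfloor s\rfloor}\,ds.$$

The increment of $\Sigma_\tau a$ from $t$ to $t+1$ is $a_t$. If $\inf a>0$, we also allow $\tau=\pm\infty$, with value $\mp\infty$. When $\inf a>0$, the sequence $\Sigma_\tau a$ determines $\tau$, since a finite $\tau$ is the only zero of its piecewise linear interpolant.

*Step 1: Trial shifts.* Fix $\tau_1\in(-\infty,\infty]$ and $\tau_2,\dots,\tau_{m-1}\in[-\infty,\infty]$. For a sequence $\beta$ with $\|\beta\|\le\sqrt\varepsilon$, define

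$$\rho_t=\tanh(\varepsilon3^{t-\tau_1}+\beta_t),\qquad f_t(\lambda)=\frac{\lambda-\rho_{t+1}}{(\lambda-\rho_t)^3},\qquad \eta=\varepsilon+\|\beta\|.\tag{9}$$

Then $-1/2<\rho_t<1$, and $f_t$ is positive at every eigenvalue of $\mathbf M$. Also,

$$\log\frac{f_t(1)}{f_t(-1)}=6\beta_t-2\beta_{t+1}.\tag{10}$$

A dot denotes differentiation with respect to $\beta$ in a direction of norm at most one. For fixed $t$ and fixed $\tau_j$, each quantity that we differentiate depends smoothly on finitely many entries of $\beta$.

*Step 2: The eigenvalues $\lambda_2,\dots,\lambda_m$.* Set $p_m=1$ and $\psi_m=f(\lambda_m)$. For $j=m-1,\dots,2$, define the sequences

$$a_j=\log\frac{f(\lambda_j)}{\psi_{j+1}},\quad V_j=\Sigma_{\tau_j}a_j,\quad p_j=\frac1{1+e^{-V_j}},\quad \psi_j=p_jf(\lambda_j)+(1-p_j)\psi_{j+1}.\tag{11}$$

We claim that $a_j\ge\varepsilon/C$ and $|\dot p_j|\le C$. Put $h_m=0$ and

$$h_j=\frac{f(\lambda_j)-\psi_{j+1}}\varepsilon=\frac{f(\lambda_j)-f(\lambda_{j+1})}\varepsilon+(1-p_{j+1})h_{j+1}.$$

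On $[L,L+1]$, both $f_t$ and $-\partial_\lambda f_t$ lie between positive constants and have bounded derivatives in $\rho_t,\rho_{t+1}$. By downward induction, $1/C\le h_j\le C$ and $|\dot h_j|\le C$. Hence $a_j=-\log(1-\varepsilon h_j/f(\lambda_j))$ satisfies $a_j\ge\varepsilon/C$ and $|\dot a_j|\le Ca_j$. For finite $\tau_j$, it follows that

$$|\dot V_j|\le C|V_j|,\qquad |\dot p_j|\le C|V_j|e^{-|V_j|}\le C.$$

For infinite $\tau_j$, the sequence $p_j$ is identically zero or one. This completes the induction.

Since $\psi_2=f(\lambda_2)-\varepsilon(1-p_2)h_2$, the quantity $\log(\psi_2/f(L))$ and its derivative are $O(\varepsilon)$.

The numbers $\pi_k=p_k\prod_{2\le j<k}(1-p_j)$, $2\le k\le m$, sum to one. By (11), one time step multiplies $p_j$ by $f(\lambda_j)/\psi_j$ and $1-p_j$ by $\psi_{j+1}/\psi_j$. Therefore

$$\pi_{k,t+1}=\pi_{k,t}\,f_t(\lambda_k)/\psi_{2,t}.\tag{12}$$

*Step 3: Balancing the positive and negative eigenvalues.* Define

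$$\xi=\log\frac{f(-1)}{f(-L)},\qquad \zeta=\log\frac{f(1)}{f(-1)}-L\log\frac{\psi_2}{f(-L)}.\tag{13}$$

We have $f(-1)\ge1/16$ and $f(-L)\le1001/999^3$, so $\xi\ge11$. Both $\xi$ and $|\dot\xi|$ are at most $C$.

Put $\omega_t=\beta_t-L\operatorname{artanh}(\rho_t/L)$. By (10) and Step 2,

$$\zeta_t=6\omega_t-2\omega_{t+1}+O(\varepsilon),$$

where the derivative of the remainder is also $O(\varepsilon)$. Now $|\omega_t|\le\|\beta\|+1.001|\rho_t|$, $|\dot\omega_t|\le\rho_t^2$, and $|\rho_t|\le\eta(1+3^{t-\tau_1})$. Thus

$$|\zeta_t|\le9,\qquad |\zeta_t|+|\dot\zeta_t|\le C\eta(1+3^{t-\tau_1}).\tag{14}$$

Suppose first that $\tau_1$ is finite. Put $W=\Sigma_{\tau_1}\xi$, $Z=\Sigma_{\tau_1}\zeta$ and $n=|t-\tau_1|$. Then $W_t$ has the sign of $t-\tau_1$, and

$$11n\le|W_t|\le Cn,\quad|\dot W_t|\le Cn,\quad|Z_t|\le9n,\quad|Z_t|+|\dot Z_t|\le C\eta n3^n.\tag{15}$$

Define sequences $X,Y$ by

$$X-LY=Z,\qquad e^{W+X}+e^Y=e^W+1.\tag{16}$$

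Substituting $X=Z+LY$ gives a strictly increasing equation in $Y$, with a unique solution that is smooth in $(W,Z)$. The second equation forces $XY\le0$, so $|X|+L|Y|=|Z|$. Implicit differentiation gives

$$dX=\frac{e^Y\,dZ+L(e^Y-1)\,dW}{Le^{W+X}+e^Y},\qquad dY=-e^W\,\frac{e^X\,dZ+(e^X-1)\,dW}{Le^{W+X}+e^Y}.$$

These formulas, together with integration from $Z=0$ at fixed $W$, yield

$$\begin{aligned}|X|&\le|Z|e^{|Z|-W},&|\dot X|&\le e^{|Z|-W}(|\dot Z|+|Z||\dot W|),\\ |Y|&\le|Z|e^{|Z|+W},&|\dot Y|&\le e^{|Z|+W}(|\dot Z|+|Z||\dot W|).\end{aligned}\tag{17}$$

The function $(n+n^2)3^ne^{-2n}$ is bounded. Hence (15) and (17) give $|X_t|+|\dot X_t|\le C\eta$ for $t\ge\tau_1$, and $|Y_t|+|\dot Y_t|\le C\eta$ for $t\le\tau_1+1$. Set

$$\Delta_t=X_{t+1}-X_t=\zeta_t+L(Y_{t+1}-Y_t).\tag{18}$$

Using the first expression for $t\ge\tau_1$ and the second for $t<\tau_1$, we obtain

$$|\Delta_t|+|\dot\Delta_t|\le C\eta\qquad\text{for all }t.\tag{19}$$

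If $\tau_1=\infty$, set $W=-\infty$, $Y=0$ and $\Delta=\zeta$. Then (19) follows from (14).

*Step 4: The exact shifts.* Let

$$(T\beta)_t=\beta_{t+1}/3+\Delta_t/6.$$

By (19), $\|T0\|\le C\varepsilon$, and $T$ has Lipschitz constant at most $1/3+C\sqrt\varepsilon\le1/2$ on the ball $\|\beta\|\le\sqrt\varepsilon$. So $T$ maps this ball into itself and has a unique fixed point there, with $\|\beta\|\le C\varepsilon$. From now on, $\beta$ is this fixed point. By uniqueness, decreasing every $\tau_j$ by one advances every sequence by one step.

Each $\beta_t$ is continuous in $\boldsymbol\tau=(\tau_1,\dots,\tau_{m-1})$. Indeed, $\beta$ is the limit of $T^k0$ uniformly in $\boldsymbol\tau$, so it suffices to check that $T$ preserves entrywise continuity. This is clear at finite parameters. As $\tau_j\to\pm\infty$ for $j\ge2$, continuity of $p_j$ follows from $a_j\ge\varepsilon/C$. As $\tau_1\to\infty$, we have $|Y_t|\le9ne^{-2n}\to0$, and the second expression in (18) applies.

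Attach to the eigenvalues the numbers

$$\mu(-L)=1,\quad\mu(-1)=e^W,\quad\mu(1)=1+e^W-e^Y,\quad\mu(\lambda_k)=e^Y\pi_k\quad(k\ge2).$$

Here $\mu(1)=e^{W+X}$ if $\tau_1$ is finite, and $\mu(\pm1)=0$ otherwise. These numbers are nonnegative and continuous in $\boldsymbol\tau$. Their sums over the positive and the negative eigenvalues are equal.

The fixed-point equation and (10) give $\Delta_t=\log(f_t(1)/f_t(-1))$. By (13) and (18), $Y_{t+1}-Y_t=\log(\psi_{2,t}/f_t(-L))$. Together with (12), this shows that

$$\mu_{t+1}(\lambda)=\mu_t(\lambda)f_t(\lambda)/f_t(-L)$$

for every eigenvalue. Consequently, the weights $q_t(\lambda)=\mu_t(\lambda)/|\lambda-\rho_t|$ satisfy

$$\sum_\lambda(\lambda-\rho_t)q_t(\lambda)=0,\qquad q_{t+1}(\lambda)=\frac{q_t(\lambda)}{f_t(-L)(\lambda-\rho_t)^2},\tag{20}$$

where the sum runs over the distinct eigenvalues.

*Step 5: The map $H$.* A *pattern* is a nonzero vector $\sigma\in\{-1,0,1\}^m$. Assign to the patterns distinct unit vectors $\mathbf n(\sigma)\in\mathbb R^2$ with positive entries.

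Let $\mathbf c$ be nonseparating, so that $z_{(2)}>0$. For $j<m$ with $z_{(j)}>0$, put

$$g_j=\log(z_{(j)}/z_{(j+1)})\in[0,\infty],\qquad\tau_j=\log_3(\varepsilon/g_j).$$

If $z_{(j)}=0$, choose $\tau_j$ arbitrarily. In that case $p_i\equiv1$ for some $2\le i<j$, so the choice affects neither $T$ nor the weights.

With $z_{(m+1)}=0$, the weight $q_0(\lambda_k)$ is positive exactly when $z_{(k)}>z_{(k+1)}$. For such $k$, let $\sigma_k$ be the pattern that keeps the signs of the $k$ entries of $\mathbf z$ of largest magnitude. Define $H(\mathbf c)$ to be the normalization of

$$\Big[\sqrt{q_0(-L)},\ \sqrt{q_0(-1)},\ \sqrt{q_0(\lambda_1)}\,\mathbf n(\sigma_1)^T,\ \dots,\ \sqrt{q_0(\lambda_m)}\,\mathbf n(\sigma_m)^T\Big]^T,$$

where blocks of weight zero are zero. For separating $\mathbf c$, let $H(\mathbf c)=[0,0,\mathbf n(\mathbf c)^T,0,\dots,0]^T$, an eigenvector with eigenvalue one.

For nonseparating $\mathbf c$, the first identity in (20) gives $\rho(H(\mathbf c))=\rho_0\in(-1,1)$, which proves (R2). The map $F_0$ preserves each $\sigma_k$ and triples each $g_j$, so it decreases each $\tau_j$ by one. The second identity in (20) therefore gives

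$$R(H(\mathbf c))=\mathbf JH(F_0(\mathbf c)).\tag{21}$$

This also holds at separating vectors. Since $R$ commutes with $\mathbf J$, both (a) and (R3) follow.

*Step 6: Estimates and continuity.* Part (b) is immediate at separating vectors. Elsewhere it follows from $\rho_0=\tanh(g_1+\beta_0)$ and $\cos2\theta=\tanh g_1$.

For (c), put $n=-\tau_1\ge0$, so that $3^{-n}=\varepsilon/g_1$. For $t\ge0$, (15) and (17) give

$$|X_t|\le9(n+t)e^{-2(n+t)}\le C3^{-n}.$$

Hence $\beta_0=\frac16\sum_{t\ge0}3^{-t}\Delta_t=O(3^{-n})$. The weights at eigenvalues other than $\pm1$ sum to at most

$$C(1+e^{Y_0})e^{-W_0}q_0(-1)\le Ce^{-10n}q_0(-1).$$

Since $\sigma_1=\mathbf c^*$,

$$\tan^2\phi=\frac{q_0(-1)}{q_0(1)}(1+\delta)=e^{-2g_1-2\beta_0-X_0}(1+\delta),\qquad0\le\delta\le Ce^{-10n}.$$

As $\tan\theta=e^{-g_1}$, this proves (7). It also proves continuity of $H$ at separating vectors.

Now take a sequence tending to a nonseparating $\mathbf c$. Every limit point of its parameters $\boldsymbol\tau$ is an allowed choice for $\mathbf c$, so the weights converge to those of $\mathbf c$. Each $\sigma_k$ of positive weight at $\mathbf c$ is locally constant. Thus $H$ is continuous everywhere.

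*Step 7: Injectivity.* If $\mathbf x$ is regular and $\mathbf y=R(\mathbf x)$, then $\rho=\rho(\mathbf x)$ satisfies

$$\mathbf y^T(\mathbf M-\rho\mathbf I)^3\mathbf y=0,\qquad\mathbf x=\frac{(\mathbf M-\rho\mathbf I)\mathbf y}{\|(\mathbf M-\rho\mathbf I)\mathbf y\|}.\tag{22}$$

Because $\mathbf y$ is not an eigenvector, the cubic has a strictly negative derivative in $\rho$. So $R$, on regular vectors, has a smooth left inverse. This holds for every symmetric matrix.

For nonseparating $\mathbf c$, (21) and (22) show that $H(\mathbf c)$ determines $H(F_0^t(\mathbf c))$ for all $t\in\mathbb Z$. These vectors determine $\rho_t$ and, through $\mu_t(-L)=1$, all the $\mu_t(\lambda)$. From them we recover $W$ and then $p_2,p_3,\dots$, stopping at the first $p_j$ that is identically one. This determines every $\tau_j$ that was not arbitrary, and hence all ratios $z_{(k)}/z_{(1)}$. The directions of the nonzero blocks determine their patterns. Finally,

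$$\mathbf z=\sum_k(z_{(k)}-z_{(k+1)})\sigma_k,$$

so $\mathbf c$ is determined.

Separating vectors have distinct images, none of them regular. Thus $H$ is one-to-one. Its entries are nonnegative, so (R1) follows. ∎

### Proof of Theorem 2

Use $\mathbf z$, up to a positive factor, as the coordinate on the sphere. Then $G=F^2$ raises each entry to the ninth power, and every pattern is a fixed point of $G$.

Let $|\sigma|$ be the number of nonzero entries of $\sigma$. Write $\sigma<\sigma'$ if $\sigma$ is obtained by setting some nonzero entries of $\sigma'$ to zero. If also $|\sigma'|=|\sigma|+1$, call $\sigma'$ a *cover* of $\sigma$. Patterns of sizes one, two and three are *vertices*, *edges* and *triangles*.

*Step 1: The interval of a pattern.* Put $r(\mathbf x)=\|(\mathbf M-\rho(\mathbf x)\mathbf I)\mathbf x\|$. For regular $\mathbf x$ and $\mathbf y=R(\mathbf x)$,

$$r(\mathbf y)^2+(\rho(\mathbf y)-\rho(\mathbf x))^2=\|(\mathbf M-\rho(\mathbf x)\mathbf I)\mathbf y\|^2=\big(\mathbf y^T(\mathbf M-\rho(\mathbf x)\mathbf I)\mathbf x\big)^2\le r(\mathbf x)^2.\tag{23}$$

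If $r(\mathbf y)=r(\mathbf x)$, then $(\mathbf M-\rho(\mathbf x)\mathbf I)^2\mathbf x$ is parallel to $\mathbf x$. In that case $\mathbf x$ is a *bisector* $(\mathbf u+\mathbf v)/\sqrt2$ of unit eigenvectors with eigenvalues $\rho(\mathbf x)\mp r(\mathbf x)$. Moreover, $\rho(\mathbf y)=\rho(\mathbf x)$ and $R^2(\mathbf x)=\mathbf x$.

By (R3) and (23), $H(\sigma)$ is a bisector whenever $|\sigma|\ge2$. Let $I(\sigma)$ be the closed interval between its two eigenvalues, and associate $\mathbf u$ and $\mathbf v$ with the endpoints. For a vertex, $I(\sigma)$ is the single eigenvalue of $H(\sigma)$, with associated vector $H(\sigma)$. Let $D(\sigma)$ count the eigenvalues in $I(\sigma)$ with multiplicity.

For nonseparating $\mathbf z$, both $H(\mathbf z)$ and $R(H(\mathbf z))$ are regular. Since $m\ge3$, the nonseparating points form a connected set. Each of the two Rayleigh quotients therefore stays in one gap of the spectrum. They agree at edges, so the gap is the same. Label the distinct eigenvalues

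$$\dots<\nu_{-2}<\nu_{-1}<\nu_1<\nu_2<\dots,$$

with multiplicities $d_i$, so that this gap is $(\nu_{-1},\nu_1)$. It contains the midpoint of $I(\sigma)$ whenever $|\sigma|\ge2$. By continuity, every vertex has eigenvalue $\nu_{-1}$ or $\nu_1$.

The sign in (R3) is likewise constant on the nonseparating points, and it is positive at edges. Hence passing from $H(\mathbf z)$ to $H(G(\mathbf z))$ multiplies the component at each eigenvalue $\nu$ by a positive number proportional to

$$\frac1{(\nu-\rho)(\nu-\rho')},\tag{24}$$

where $\rho,\rho'$ are the two shifts. The set $\Lambda(\mathbf z)$ of eigenvalues at which $H(\mathbf z)$ has a nonzero component is thus constant along trajectories. So are the directions of those components.

Let $\mathbf z$ be nonseparating. Let $\sigma'$ be its sign pattern, and let $\sigma$ keep only the signs of its entries of largest magnitude. Then $G^k(\mathbf z)$ tends to $\sigma$ as $k\to\infty$ and to $\sigma'$ as $k\to-\infty$. We obtain four facts.

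**(P1)** *The set $\Lambda(\mathbf z)$ lies in $I(\sigma')$ and contains the endpoints of $I(\sigma)$ and $I(\sigma')$. At those endpoints, the components of $H(\mathbf z)$ are positive multiples of the associated eigenvectors.*

The statements about endpoints follow by taking limits. As $k\to-\infty$, both shifts tend to the midpoint of $I(\sigma')$. By (24), a component outside this interval would grow geometrically in backward time relative to the endpoint components. This contradicts convergence to $H(\sigma')$.

**(P2)** *If $\sigma<\sigma'$, then $I(\sigma)\subsetneq I(\sigma')$. At a shared endpoint, the associated eigenvectors are equal.*

Apply (P1) to $\mathbf z=\sigma+\sigma'$. If the intervals were equal, (23) would make the residual constant along the trajectory. Then $H(\mathbf z)$ would be a bisector and $H(G(\mathbf z))=H(\mathbf z)$, contrary to (R1).

**(P3)** *Among patterns no two of which are opposite, at most two can have the same interval and the same endpoint eigenvectors up to sign.*

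This follows from (R1), since the vectors $(\pm\mathbf u\pm\mathbf v)/\sqrt2$ lie on two lines.

**(P4)** *Suppose that $\mathbf z$ is nonseparating and $G^k(\mathbf z)$ tends to a vertex with eigenvalue $\nu_1$. If $\nu_j\in\Lambda(\mathbf z)$ with $j\ge2$, then some $\nu_{-i}\in\Lambda(\mathbf z)$, $i\ge1$, satisfies $\nu_{-i}+\nu_j\ge2\nu_1$.*

By (23), both shifts tend to $\nu_1$. If the conclusion failed, (24) would make all components below $\nu_1$ negligible relative to the component at $\nu_j$. The Rayleigh quotient would eventually exceed $\nu_1$, which is impossible.

Replacing $\mathbf M$ by $-\mathbf M$ preserves realizations and gives the mirror image of (P4).

*Step 2: A counting lemma.* Call a cover $\sigma'$ of $\sigma$ *cheap* if $D(\sigma')=D(\sigma)+1$.

**Lemma.** *If $|\sigma|\ge2$ and $n=m-|\sigma|\ge1$, then*

$$N\ge D(\sigma)+2n-1.\tag{25}$$

*If equality holds, then $\sigma$ has at least two cheap covers.*

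*Proof.* Let $A$ and $B$ count the eigenvalues of $\mathbf M$ below and above $I(\sigma)$, with multiplicity, so that $N=D(\sigma)+A+B$. Give a pattern $\sigma'>\sigma$ the *type* $(a,b)$ if its interval contains $a$ of the former and $b$ of the latter. Call a type *rigid* if each endpoint of its interval is simple or is an endpoint of $I(\sigma)$. No two patterns above $\sigma$ are opposite. By (P2) and (P3), each rigid type therefore occurs at most twice.

There are $2n$ covers of $\sigma$. Both assertions follow from (P2) when $n=1$, and we proceed by induction.

If some cover is not cheap, applying (25) to that cover proves (25) for $\sigma$. Otherwise all covers have the rigid types $(1,0)$ and $(0,1)$. Then $n=2$ and both types occur. If $A+B=2$, all four patterns of size $m$ above $\sigma$ would have the rigid type $(1,1)$. This is impossible, so (25) holds.

Now suppose that $n\ge2$, $A+B=2n-1$, and at most one cover is cheap. By (25), each noncheap cover has $a+b=2$ and itself attains equality. By induction, it has at least two cheap covers of its own, and these have $a+b=3$.

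Form a graph on the noncheap covers of $\sigma$, linking two of them when they have a common cover with $a+b=3$. Each pattern two levels above $\sigma$ lies above exactly two covers of $\sigma$ and is determined by them. If $\sigma$ has no cheap cover, the graph has $2n$ nodes of degree at least two, hence at least $2n$ links. If $\sigma$ has one cheap cover, the graph has $2n-1$ nodes of degree at least one, hence at least $n$ links.

*Case 1: No eigenvalue adjacent to $I(\sigma)$ has multiplicity exactly two.* Any of the types $(2,0),(1,1),(0,2)$ that occurs then adds only simple eigenvalues. So $2n-1\le6$.

If $n=3$, all three types occur. Hence $\{A,B\}=\{2,3\}$, and all five outside eigenvalues are simple. There are 11 possible types, all rigid, but there are $3^3-1=26$ patterns above $\sigma$.

If $n=2$, at least two of the three types occur. Since $A+B=3$, one of them is $(1,1)$, and all three outside eigenvalues are simple. Each of the four patterns of size $m$ lies above a noncheap cover, so all four have the rigid type $(A,B)$. Both values of $n$ give a contradiction.

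*Case 2: An adjacent eigenvalue is double.* By symmetry, suppose it lies above $I(\sigma)$. Then no type has $b=1$. No link has type $(1,2)$ either. Its two nodes would have type $(0,2)$, and by (P2) they would share both eigenvectors, including signs, contrary to (R1).

Every link thus has type $(3,0)$ or $(0,3)$, and its nodes have type $(2,0)$ or $(0,2)$ respectively. Its outermost new eigenvalue is therefore simple, so there are at most two links of each type. If both types occur, then $A+B\ge6$ and $n\ge4$.

With no cheap cover, the presence of at least $2n$ links forces $n=2$ and both types to occur, a contradiction.

With one cheap cover, that cover has type $(1,0)$. The type $(2,0)$ is then rigid if it occurs, so at most one link has type $(3,0)$. As there are at least two links, type $(0,3)$ occurs. This gives $A+B\ge4$ and $n\ge3$. Both link types must now occur, so $n\ge4$. But there are at most three links, a contradiction. ∎

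*Step 3: The bound $N\ge2m+1$.* Consider an edge with interval $[\nu_{-i},\nu_j]$. If $i=1$, then (P2) and (R1) prevent both its vertices from having eigenvalue $\nu_{-1}$. So one has eigenvalue $\nu_1$. If also $j\ge2$, applying (P1) and (P4) to a trajectory from the edge to this vertex gives $\nu_{-1}+\nu_j\ge2\nu_1$. This contradicts the position of the midpoint. The mirror argument applies when $j=1$.

Every edge is therefore either *short*, with $i=j=1$ and vertices of different eigenvalues, or *long*, with $i,j\ge2$.

Two of $\mathbf e_1,\mathbf e_2,\mathbf e_3$ have the same eigenvalue. Replacing $\mathbf M$ by $-\mathbf M$ if necessary, we may assume by (R1) that $d_1\ge2$. Long edges exist, and each has $D\ge5$.

Suppose that $N\le2m$. By (25), every long edge has $D=5$. Its interval is $[\nu_{-2},\nu_2]$, with $d_1=2$ and $d_{-2}=d_{-1}=d_2=1$. Since $d_{-1}=1$, (R1) gives an index $\ell$ such that every vertex other than $\pm\mathbf e_\ell$ has eigenvalue $\nu_1$.

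The edges avoiding coordinate $\ell$ are then long. They form $(m-1)(m-2)$ opposite pairs, so (P3) forces $m=3$. Every triangle now lies above a long edge and has $D=N=6$. Thus all four opposite pairs of triangles have the same interval, with simple endpoints. This contradicts (P3).

*Step 4: The bound $N\ge2m+2$ for $m\ge9$.* Suppose that $N=2m+1$. By (25), every edge has $D\le6$. The only possible intervals for long edges are

$$[\nu_{-2},\nu_2],\qquad[\nu_{-3},\nu_2],\qquad[\nu_{-2},\nu_3].\tag{26}$$

At least five of the $\mathbf e_i$ have the same eigenvalue. Their pairwise sums give ten long edges, no two opposite. By (P3), one of these has a multiple endpoint. It follows that

$$d_1=2,\qquad d_{-1}=1,\qquad\{d_{-2},d_2\}=\{1,2\}.$$

Every long edge therefore has interval $[\nu_{-2},\nu_2]$ and $D=6$. By the Lemma, it has at least two cheap covers. Choose $\ell$ as in Step 3.

A cheap cover of a long edge extends this interval by one simple eigenvalue. If it extends past the double endpoint, both its endpoints are simple. By (P3), there are at most two opposite pairs of such triangles, and they involve at most six coordinates. Since $m\ge9$, we can choose distinct indices $j,k\ne\ell$ outside these coordinates.

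Any cheap cover of a long edge involving coordinate $j$ must keep the double endpoint. By (P2), all long edges of that triangle share their eigenvector there. By (P3), the triangle has at most two long edges, so it has a short edge and involves coordinate $\ell$. In particular, the two cheap covers of $\mathbf e_j+\mathbf e_k$ are $\mathbf e_j+\mathbf e_k\pm\mathbf e_\ell$.

Both edges $\mathbf e_j\pm\mathbf e_\ell$ are short. Indeed, if one were long, each of its two cheap covers would contain a further long edge through $\mathbf e_j$ that avoids $\ell$. These three distinct edges through $\mathbf e_j$ would share their eigenvector at the double endpoint, contrary to (P3).

By (P2), the two short edges have the same eigenvector $H(\mathbf e_j)$ at $\nu_1$. By (R1), their eigenvectors at the simple eigenvalue $\nu_{-1}$ must be opposite. Consider the path

$$\mathbf z(\alpha)=\mathbf e_j+\tfrac12(\cos\alpha\,\mathbf e_\ell+\sin\alpha\,\mathbf e_k),\qquad0\le\alpha\le\pi.$$

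Each of its points is nonseparating and tends to $\mathbf e_j$ under $G$. By (P1), the component of $H(\mathbf z(\alpha))$ at $\nu_{-1}$ has opposite signs at the two ends. It therefore vanishes at some $\alpha\in(0,\pi)$.

The sign pattern of that point is $\mathbf e_j+\mathbf e_k$ or one of its two cheap covers, so its interval appears in (26). Let $\nu_h$, $h\in\{2,3\}$, be the upper endpoint. By (P1) and (P4), some $i\ge2$ satisfies $\nu_{-i}+\nu_h\ge2\nu_1$. Hence $\nu_{-2}+\nu_h\ge2\nu_1$.

However, $[\nu_{-2},\nu_h]$ is the interval of a long edge if $h=2$, and of the triangle in question if $h=3$. Its midpoint is therefore less than $\nu_1$. This contradiction completes the proof of (8).

*Step 5: Smoothness.* Suppose that $H$ is differentiable at an edge $\sigma$. Since $m\ge3$, there is a coordinate $i$ outside its support. The derivative of $G$ at $\sigma$ annihilates the tangent vector $\mathbf e_i$. By (22), the derivative of $R^2$ at $H(\sigma)$ is one-to-one. Differentiating $R^2\circ H=H\circ G$ at $\sigma$ shows that the derivative of $H$ also annihilates $\mathbf e_i$. ∎
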